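\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newtheorem{proposition}{PROPOSITION}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tc}{\tilde c^{\,n}}
\newcommand{\tW}{\widetilde W}

\title{\bf A Concordance Index That Is Proper\\ at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gandy and Matcham proved that the large-sample limit of Harrell's concordance index is maximised exactly by the risk scores that order individuals as the hazard rate does. We remove the limit. Harrell's index itself does not allow this: for every sample size $n\ge3$, its expectation can be maximised by reversing any hazard ratio below $(2n-3)/(n-1)$, and this threshold is sharp. We construct an explicit reweighting of the comparable pairs for which the hazard characterisation holds for every $n$, in continuous and in discrete time. The new index is still a weighted proportion of concordant pairs. It lies within $6/\sqrt K$ of Harrell's index on every data set with $K$ comparable pairs, so it has the same limit and asymptotic variance, and no correction of smaller order is possible. We also characterise all proper weightings based on the observed outcomes. In particular, no weighted proportion that weights events rather than pairs is both proper and consistent.
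\end{abstract}

\section{Introduction}
\label{sec:intro}

Prognostic survival models are usually chosen by scoring the candidates on a validation sample. When the purpose is to decide which patients need attention first, the score is most often the concordance index, or C-index, of \citet{Harrell}. Such a score should not, on average, reward a wrong model more than the right one. For scoring rules this requirement is called propriety \citep{GR}, and it refers to the expected score on a sample of the size actually used. The aim of this paper is to meet it exactly with a concordance index.

Let $(X_i,U_i,Z_i)$, $i=1,\dots,n$, be independent copies of a lifetime, a censoring time and a covariate in a measurable space $\mathcal Z$. The data are the covariates and the \emph{outcomes} $O_i=(T_i,D_i)\in\cO=[0,\infty)\times\{0,1\}$, where $T_i=X_i\wedge U_i$ and $D_i=\I(X_i\le U_i)$. An ordered pair of distinct individuals is \emph{comparable}, written $i\to j$, if $D_i=1$ and $T_i\le T_j$. Let $K$ be the number of comparable pairs, $\pi_{comp}=P(1\to2)$ and $\tau_{12}=T_1\wedge T_2$.

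A \emph{risk score} is a measurable function $q:[0,\infty)\times\mathcal Z\to\mathbb R$. With $s^q_{ij}(t)=\operatorname{sign}\{q(t|Z_i)-q(t|Z_j)\}$, the C-index and its population version are
\[
c^n_q=\frac12+\frac1{2K}\sum_{i\to j}s^q_{ij}(T_i),\qquad
C_q=\frac12+\frac12E[s^q_{12}(T_1)\mid 1\to2].
\]
Thus $c_q^n$ is the proportion of comparable pairs that are concordant, with half credit for tied scores. All indices in this paper are set to $1/2$ when $K=0$. We say that $q$ is \emph{concordant with} another score $h$ if
\begin{equation}\label{eq:conc}
E\int_0^{\tau_{12}}\I\big[s^h_{12}(t)\neq0,\ s^q_{12}(t)\neq s^h_{12}(t)\big]\,dt=0 .
\end{equation}

\citet[Theorems 1 and 2]{GM} assume conditionally independent, bounded censoring and $\pi_{comp}>0$. They prove that $c^n_q\to C_q$ in probability, and that $q$ maximises $C_q$ if and only if it is concordant with the hazard rate $\alpha$. In discrete time the integral in \eqref{eq:conc} becomes a sum. A related optimality property of the hazard, for time-dependent ROC curves, appears in \citet{Sun}. Other results on propriety also concern population quantities. \citet{Blanche} show that the C-index is improper for risk at a fixed horizon, \citet{Rindt} show that the index of \citet{Antolini} is improper, and \citet{Nowak} study the maximisers among time-constant scores.

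These results do not determine which score maximises $Ec^n_q$, because the denominator $K$ is random. For binary outcomes that question was studied by \citet{Byrne}. He showed that the empirical AUC can be improper when outcomes are dependent, but is proper when they are independent. His proof uses the fact that, once a pair is known to consist of a case and a control, the denominator depends only on the other individuals. Survival data lack this property. After one member of a pair fails, the other remains under observation, and its later outcome changes $K$. Dropping the denominator avoids the problem, but what remains is not a proportion and no longer gives a perfect ordering the value one.

Our main result (Sections \ref{sec:cont} and \ref{sec:disc}) is a weighted proportion of concordant pairs whose expectation is maximised, for every $n\ge2$, exactly by the scores concordant with the hazard. It converges to $C_q$, and the equivalence of Gandy and Matcham is the case $n=2$. Section \ref{sec:harrell} finds the exact maximisers of $Ec^n_q$. It shows that a correction is needed for every $n\geq3$, and that ours has the smallest possible order. Section \ref{sec:weights} determines all proper weightings and extends the correction to the index of \citet{Uno}.

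\section{Continuous Event Time}
\label{sec:cont}

Write $y(t|z)=P(T_1\ge t\mid Z_1=z)$. Our only assumption is that, for some measurable $\alpha:[0,\infty)\times\mathcal Z\to[0,\infty)$,
\begin{equation}\label{eq:H}
P(T_1\in dt,\,D_1=1\mid Z_1=z)=y(t|z)\,\alpha(t|z)\,dt .
\end{equation}
This holds if $X_1$ and $U_1$ are independent given $Z_1$ and $X_1$ has conditional hazard rate $\alpha$. Without independent censoring, $\alpha$ is the cause-specific hazard of an observed event. Follow-up need not be bounded.

To define the new index, suppose that $K>0$. Let $a$ be an individual with the earliest observed event, let $R=\{k:a\to k\}$, and let $r=|R|\ge1$. For distinct $j,k\in R$ put
\[
B_{jk}=r-2+\#\{\text{events in }R\setminus\{j,k\}\}+\#\{\text{comparable pairs within }R\setminus\{j,k\}\}.
\]
Define weights by
\begin{equation}\label{eq:weights}
\begin{aligned}
\tW_{ij}&=\frac1r\sum_{k\in R\setminus\{i,j\}}\frac1{B_{jk}}
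&&\text{for } i\to j \text{ within } R,\\
\tW_{ak}&=\frac1r\Big(1-\sum_{i\to j\text{ within }R\setminus\{k\}}\frac1{B_{jk}}\Big)
&&\text{for } k\in R,
\end{aligned}
\end{equation}
and give all other pairs weight zero. If several events are tied for earliest, average these weights over the choices of $a$. The index is
\[
\tc_q=\frac12+\frac12\sum_{i\to j}\tW_{ij}\,s^q_{ij}(T_i).
\]
In words, one partner $k$ of the first event is set aside. Each comparable pair $(i,j)$ within $R\setminus\{k\}$ receives a weight computed without $O_j$ and $O_k$, and the pair $(a,k)$ receives what is left. We then average over $k$. The device of averaging over a residual claimant is adapted from the impartial division rules of \citet{dCMT}.

We also allow rivals to the hazard that depend on the data. A \emph{pairwise rule} is a family $\sigma_{ij}(t)=-\sigma_{ji}(t)\in[-1,1]$ of measurable functions of $t$, of $Z_1,\dots,Z_n$ and of $(O_k)_{k\ne i,j}$. Its index $\tc_\sigma$ is obtained by replacing $s^q_{ij}$ with $\sigma_{ij}$. This covers intransitive comparisons, and any model refitted by leave-pair-out cross-validation \citep{Airola}.

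\begin{theorem}\label{thm:main}
Let $n\ge2$. On every data set with $K>0$, the weights $\tW_{ij}$ are non-negative and sum to one, and
\begin{equation}\label{eq:close}
\sup_q|\tc_q-c^n_q|\le\frac{4m-2}{K}\le\frac6{\sqrt K},
\end{equation}
where $m$ is the number of observed events. Under \eqref{eq:H} the following also hold.
\begin{enumerate}[(a)]
\item A risk score $q$ satisfies $E\tc_q\ge E\tc_{q'}$ for all risk scores $q'$ if and only if it is concordant with $\alpha$. More precisely, there is a function $v_n\geq0$, not depending on $q$ and positive wherever $P(T_1\ge t)>0$, such that
\begin{equation}\label{eq:regret}
E\tc_\alpha-E\tc_q=\frac{n(n-1)}4\,E\int_0^{\tau_{12}}v_n(t)\,\big|\alpha(t|Z_1)-\alpha(t|Z_2)\big|\,\big\{1-s^\alpha_{12}(t)s^q_{12}(t)\big\}\,dt .
\end{equation}
\item For every pairwise rule $\sigma$, almost surely,
\[
E[\tc_\sigma\mid Z_1,\dots,Z_n]\le E[\tc_\alpha\mid Z_1,\dots,Z_n].
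\]
\item If $\pi_{comp}>0$, then almost surely $\sup_q|\tc_q-c^n_q|=O(1/n)$. For each $q$, $\tc_q\to C_q$ almost surely, and $\sqrt n(\tc_q-C_q)$ has the same normal limit as $\sqrt n(c^n_q-C_q)$.
\end{enumerate}
\end{theorem}

For $n=2$ we have $E\tc_q=\frac12+2\pi_{comp}(C_q-\frac12)$, so part (a) contains the equivalence in Theorem 1 of \citet{GM}. Since the weights sum to one, $\tc_q$ keeps the usual scale: it equals $1$ if all comparable pairs are concordant, $0$ if all are discordant, and $1/2$ for a constant score. It can be computed in $O(n^2)$ operations, and it coincides with $c^n_q$ on uncensored, untied data when $n\ne3$ (Appendix \ref{app:comp}).

For the proof, and for later sections, we need some terminology. A \emph{weighting} is a bounded Borel function $W:\cO^n\to[0,\infty)$ that is symmetric in its last $n-2$ arguments and vanishes unless $1\to2$. It defines the weights $W_{ij}=W(O_i,O_j,(O_k)_{k\ne i,j})$ and the index
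\[
c^W_q=\frac12+\frac12\sum_{i\to j}W_{ij}\,s^q_{ij}(T_i).
\]
A weighting is \emph{normalised} if $\sum_{i\to j}W_{ij}=1$ whenever $K>0$. Let $\cO_t=\{(u,d)\in\cO:u\ge t\}\setminus\{(t,1)\}$ be the set of outcomes of an individual who is at risk at $t$ and has no event at $t$. A weighting is \emph{impartial} if, for some function $V$,
\begin{equation}\label{eq:imp}
W\big((t,1),o,o_3,\dots,o_n\big)=V(t,o_3,\dots,o_n)\qquad\text{whenever }o\in\cO_t .
\end{equation}
That is, the weight of a pair ignores what later happens to its surviving member.

\begin{lemma}\label{lem:comb}
The weights \eqref{eq:weights} form a normalised, impartial weighting. If $K>0$, then
\[
\frac12\sum_{i\to j}\Big|\tW_{ij}-\frac1K\Big|\le\frac{4m-2}K .
\]
If, in addition, no two events are tied, then $\tW_{ak}>0$ for all $k\in R$.
\end{lemma}

\begin{lemma}\label{lem:mean}
Assume \eqref{eq:H} and let $W$ be a weighting.
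\begin{enumerate}[(i)]
\item Put $w(t|z)=E[W((t,1),O_2,\dots,O_n)\mid T_2\ge t,Z_2=z]$, with $w(t|z)=1$ where $y(t|z)=0$. Then
\[
Ec^W_q=\frac12+\frac{n(n-1)}4E\int_0^{\tau_{12}}\big\{\alpha(t|Z_1)w(t|Z_2)-\alpha(t|Z_2)w(t|Z_1)\big\}s^q_{12}(t)\,dt .
\]
\item Let $W$ be impartial, let $\sigma$ be a pairwise rule, and let $\mathcal G$ be generated by $Z_1,\dots,Z_n$ and $O_3,\dots,O_n$. Then
\begin{multline*}
E[W_{12}\sigma_{12}(T_1)+W_{21}\sigma_{21}(T_2)\mid\mathcal G]\\
=\int_0^\infty V(t,O_3,\dots,O_n)\,y(t|Z_1)y(t|Z_2)\big\{\alpha(t|Z_1)-\alpha(t|Z_2)\big\}\sigma_{12}(t)\,dt .
\end{multline*}
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:proofs}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:comb} gives the statements about the weights and, as $|s^q_{ij}|\le1$, the first inequality in \eqref{eq:close}. Any two events are comparable in at least one order, so $K\ge m(m-1)/2$. Hence $(2m-1)^2\le8K+1\le9K$, which is the second inequality.

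Since $V\ge0$, the integrand in Lemma \ref{lem:mean}(ii) is maximised pointwise by $\sigma_{12}=s^\alpha_{12}$. The same holds for every unordered pair. Conditioning on the covariates and summing over pairs proves (b).

Now take $\sigma=s^q$ and put $v_n(t)=EV(t,O_3,\dots,O_n)$. The outcomes $O_3,\dots,O_n$ are independent of $(Z_1,Z_2)$, and $y(t|Z_1)y(t|Z_2)=P(\tau_{12}\ge t\mid Z_1,Z_2)$. Summing over the $n(n-1)/2$ unordered pairs gives
\[
E\tc_q=\frac12+\frac{n(n-1)}4E\int_0^{\tau_{12}}v_n(t)\big\{\alpha(t|Z_1)-\alpha(t|Z_2)\big\}s^q_{12}(t)\,dt ,
\]
and \eqref{eq:regret} follows by subtraction.

To see that $v_n(t)$ is positive, consider the data set $((t,1),(t,0),O_3,\dots,O_n)$. By \eqref{eq:H}, almost surely no two of its events are tied. With probability $P(T_1\ge t)^{n-2}$, none of $T_3,\dots,T_n$ is below $t$. Individual 1 then has the earliest event, so $V>0$ by Lemma \ref{lem:comb}. Times with $P(T_1\ge t)=0$ contribute to neither \eqref{eq:conc} nor \eqref{eq:regret}. At all other times, the integrand of \eqref{eq:regret} is non-negative, and it is positive exactly when the indicator in \eqref{eq:conc} with $h=\alpha$ equals one. This proves (a).

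Finally, $c^n_q$ is a ratio of two U-statistics with bounded kernels, and the denominator $K/\{n(n-1)\}$ has mean $\pi_{comp}$. The strong law and central limit theorem for U-statistics \citep[Chapter 5]{Serfling}, with the delta method, show that $K/n^2\to\pi_{comp}$ and $c^n_q\to C_q$ almost surely, and that $\sqrt n(c^n_q-C_q)$ has a possibly degenerate normal limit. Part (c) now follows from \eqref{eq:close}.
\end{proof}

\section{Discrete Event Time}
\label{sec:disc}

The weights \eqref{eq:weights}, Lemma \ref{lem:comb} and the bound \eqref{eq:close} allow ties, so the same index serves for discrete data. Let $T_i$ take values in $\mathbb N^+$, and put $\alpha(t|z)=P(T_1=t,D_1=1\mid T_1\ge t,Z_1=z)$. Under conditionally independent censoring this is the discrete hazard of $X_1$.

\begin{theorem}\label{thm:disc}
In discrete time, parts (a)--(c) of Theorem \ref{thm:main} hold for every $n\ge2$, with the integrals in \eqref{eq:conc} and \eqref{eq:regret} replaced by sums over $t=1,\dots,\tau_{12}$, and with $v_n(t)$ positive wherever $P(T_1=t,D_1=1)>0$.
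\end{theorem}

The proof is in Appendix \ref{app:proofs}. Taking $n=2$ recovers the equivalence in Theorem 2 of \citet{GM}.

\section{Incorrect Model Selection in Finite Samples}
\label{sec:harrell}

We return to continuous time and ask what the uncorrected index rewards. Let $w_n$ be the function $w$ of Lemma \ref{lem:mean} for Harrell's weights $W_{ij}=\I(i\to j)/K$. It is the expected value of $1/K$ when individual 1 fails at $t$ and individual 2, with covariate $z$, is still at risk.

Our examples have two groups, with $P(Z_i=1)=\theta=1-P(Z_i=0)$, and censoring only at the fixed time $U_i=2$. The hazards are
\begin{equation}\label{eq:model}
\alpha(t|0)=\begin{cases}\kappa\lambda,&t\le1,\\0,&1<t<2,\end{cases}
\qquad
\alpha(t|1)=\begin{cases}\lambda,&t\le1,\\1/(2-t),&1<t<2.\end{cases}
\end{equation}
For $\kappa>1$, group 0 resembles patients given a treatment that is risky at first and cures those who survive it.

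\begin{theorem}\label{thm:harrell}
Assume \eqref{eq:H} and $\pi_{comp}>0$. Let $n\ge3$ and $\kappa_n=(2n-3)/(n-1)$.
\begin{enumerate}[(a)]
\item A risk score maximises $Ec^n_q$ if and only if it is concordant with $\alpha/w_n$.
\item If $y(t|z)y(t|z')>0$ and $\alpha(t|z)>\kappa_n\alpha(t|z')$, then $\alpha/w_n$ ranks $z$ above $z'$ at time $t$. Conversely, for each $\kappa\in(1,\kappa_n)$ there are $\theta,\lambda>0$ such that, under \eqref{eq:model}, every maximiser of $Ec^n_q$ ranks the groups in the wrong order at almost every $t\in[0,1]$.
\item We have $\max_qEc^n_q-Ec^n_\alpha\le40/(n\pi_{comp})$. Conversely, there is a model \eqref{eq:model} with $\kappa>1$ and $\pi_{comp}>0.4$ in which the time-constant score $q(t|z)=z$ satisfies
\[
Ec^n_q-Ec^n_\alpha>\frac1{28n}.
\]
\item If $U_1$ is independent of $(X_1,Z_1)$, $X_1$ has conditional hazard $\alpha$, and for all $z,z'$ the sign of $\alpha(t|z)-\alpha(t|z')$ does not depend on $t$, then $\alpha$ maximises $Ec^n_q$.
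\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Part (d) shows that Harrell's index is safe under proportional hazards with a positive baseline and completely independent censoring. The failure appears with crossing hazards, which is where time-varying scores are needed. Although the loss in expected score is at most of order $1/n$, the threshold $\kappa_n$ increases to $2$.

Part (c) shows that our correction has optimal order. Let $\bar c$ be any index, weighted or not, with $E\bar c_\alpha\ge E\bar c_q$ in that model. Then
\[
E|\bar c_\alpha-c^n_\alpha|+E|\bar c_q-c^n_q|>\frac1{28n}.
\]
The proof of (c) shows that $E|\tc_q-c^n_q|\le20/(n\pi_{comp})$ for every $q$ and every model.

The failure also survives unlimited data if the index is averaged over independent centres or mini-batches of a fixed size $n\geq3$. By the law of large numbers, the averaged C-index in the model of part (c) prefers a misspecified proportional hazards score to the truth with probability tending to one. By Theorem \ref{thm:main}, the average of $\tc$ prefers the truth to any given non-concordant rival with probability tending to one.

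A single smooth model can exhibit the failure for all $n\ge3$ at once. Take the model $M_0$ of \citet{GM}, with group labels drawn at random. It has $\alpha(t|0)=1/2$, $\alpha(t|1)=t$ and independent exponential censoring, with follow-up ending at $1.1$. Group 1 has the larger hazard after time $1/2$, so the coupling in the proof of (d) gives $w_n(\frac12|1)\le w_n(\frac12|0)$. The inequality is strict: with positive probability, individual 3 is followed to $1.1$ while individual 2 has an event under only one of the two coupled lifetimes. Both functions $w_n(\cdot|z)$ are continuous at $1/2$, since $T_1$ has no atom there. Hence $\alpha/w_n$ and $\alpha$ rank the groups oppositely just before $1/2$, and $\alpha$ does not maximise $Ec^n_q$.

\section{Comparing Weighted Indices}
\label{sec:weights}

Impartiality was sufficient for propriety in Section \ref{sec:cont}. It is also necessary, already for a binary covariate and under the assumptions of \citet{GM}.

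\begin{theorem}\label{thm:char}
Let $W$ be a weighting and $n\geq2$. Consider the distributions with $Z_1\in\{0,1\}$, with $X_1$ and $U_1$ independent and absolutely continuous given $Z_1$, and with $U_1$ bounded. Then $Ec^W_\alpha\ge Ec^W_q$ for all $q$ and all such distributions if and only if \eqref{eq:imp} holds almost everywhere.

If $X_1$ and $U_1$ instead take values in $\mathbb N^+$, the same equivalence holds with \eqref{eq:imp} required at all outcomes with times in $\mathbb N^+$.
\end{theorem}

Here ``almost everywhere'' refers to Lebesgue measure on the times and counting measure on the event indicators. The proof is in Appendix \ref{app:proofs}.

Call a weighting \emph{event-based} if $W_{ij}=W_{ik}$ whenever $i\to j$ and $i\to k$. Harrell's index is event-based. So are its time-weighted variants \citep{TW}, including the index of \citet{Uno}, whose truncation time we treat as the end of follow-up. The next result explains why \eqref{eq:weights} must distinguish between the partners of an event.

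\begin{corollary}\label{cor:event}
If a normalised, event-based weighting is proper for the continuous distributions of Theorem \ref{thm:char}, then on almost every data set it gives all its weight to the earliest event.
\end{corollary}

\begin{proof}
Fix $k<n$ and outcomes $o_1,\dots,o_k$ such that individual $k$ has an event at $t_k$ and individuals $1,\dots,k-1$ are censored earlier. Let $o_{k+1},\dots,o_n$ range over the product set on which all their times exceed $t_k$. On this set the weights $W_{kj}$, $j>k$, have a common value $\omega$.

By Theorem \ref{thm:char}, for almost every $(o_1,\dots,o_k)$ and each $j>k$, the function $\omega$ agrees almost everywhere with one that does not involve $o_j$. Changing one coordinate at a time and using Fubini's theorem, we find that $\omega$ is almost everywhere constant. When $k+1,\dots,n$ are all censored, normalisation forces $\omega=1/(n-k)$. This value therefore holds almost everywhere, and no weight is left for later events.
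\end{proof}

Such an index cannot be consistent. If $\pi_{comp}>0$, $Z_i$ is a fair coin independent of the outcome and $q(t|z)=z$, then its limiting distribution is uniform on $\{1/4,3/4\}$.

The construction of Section \ref{sec:cont} can be applied to other indices. Restrict all outcomes to a window $[0,\cT]\times\{0,1\}$. Let $W$ be a normalised weighting that depends only on the order of the times and on the event indicators. For $i\to j$ and $k\ne i,j$, let $\underline W^k_{ij}$ be the least value of $W_{ij}$ obtainable by altering $O_j$ and $O_k$ while keeping $i\to j$. Let $\delta\in[0,1]$ be the smallest number such that $\underline W^k_{ij}\ge(1-\delta)W_{ij}$ for all such $i,j,k$ in the observed data.

\begin{proposition}\label{prop:repair}
There is a normalised, impartial, and hence proper, weighting $W^*$ such that $\sup_q|c^{W^*}_q-c^W_q|\le\delta+2/r$ whenever $K>0$.

For Uno's weights $W_{ij}\propto\hat G(T_i-)^{-2}$, where $\hat G$ is the Kaplan--Meier estimator for censoring, this bound is $O(1/n)$ almost surely if $\pi_{comp}>0$ and $P(T_1=\cT)>0$.
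\end{proposition}

The proof is in Appendix \ref{app:proofs}.

\section{Discussion}

The characterisation of \citet{GM} holds at every sample size once the comparable pairs are weighted by \eqref{eq:weights}. The reweighting leaves the scale, the limit and the asymptotic variance of the C-index unchanged. Its essential feature, that the weight of a pair ignores the later outcome of the survivor, is forced on every proper weighting.

On one large validation sample with many events the correction is small. It matters for small samples, for rare events, and for averages over small strata or batches. Like any index based on ranks, $\tc_q$ cannot separate models whose hazards order the individuals in the same way. It is also not in general unbiased for $C_q$, and because of the time weight $v_n$ we do not claim that it ranks two misspecified models exactly as $C_q$ does.

\appendix
\section{Appendix}
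\subsection{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:comb}]
The averaged weights do not depend on the labelling of the individuals, and they depend only on the order of the times and on the event indicators. They are therefore bounded and Borel, with the required symmetry. Non-negativity, normalisation and the distance bound are preserved by averaging, so for these we fix $a$.

Every event and every comparable pair lies in $R\cup\{a\}$. Let $e=m-1$ be the number of events in $R$, let $\ell\le e$ be the number of these that are tied with $a$, and let $L$ be the number of comparable pairs within $R$. Then
\[
K=L+r+\ell,\qquad L\le er .
\]

\emph{Normalisation.} For each $k\in R$, the terms $1/B_{jk}$ added in the first line of \eqref{eq:weights} are exactly those subtracted in the second. Hence the weights sum to one.

Fix $k\in R$ and let $L_k$ be the number of comparable pairs within $R\setminus\{k\}$. If $L_k=0$, then $\tW_{ak}=1/r$. Otherwise $r\ge3$, and we put $G_k=L_k+r-2\le K$. Let $d_j^-$ and $d_j^+$ count the comparable pairs within $R\setminus\{k\}$ of the forms $i\to j$ and $j\to i$ respectively. Then
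\[
\sum_jd_j^-=\sum_jd_j^+=L_k,\qquad d_j^-\le e,\qquad d^+_j\le r-2 .
\]
Removing $j$ from $R\setminus\{k\}$ removes $d^-_j+d^+_j$ comparable pairs, and $R\setminus\{j,k\}$ contains at least $d^-_j$ events. Therefore
\begin{equation}\label{eq:B}
B_{jk}\ge G_k-d^+_j\ge L_k ,
\end{equation}
and $r\tW_{ak}=1-\sum_jd^-_j/B_{jk}\ge0$. If no two events are tied, then $d^-_j>0$ implies $d^+_j\le r-3$ and so $B_{jk}>L_k$. In that case $\tW_{ak}>0$.

\emph{Impartiality.} Let $O_i=(t,1)$ and let $O_j$ vary over $\cO_t$. Individual $j$ never has an earliest event, so the possible choices of $a$ do not change. For each choice, $R$ does not change and contains $j$. If $i\ne a$, then $\tW_{ij}$ involves only the numbers $B_{jk}$, which do not depend on $O_j$. If $i=a$, then $\tW_{aj}$ involves only $r$ and the outcomes in $R\setminus\{j\}$. This proves \eqref{eq:imp}.

\emph{Distance.} Both sets of weights sum to one, so the distance to be bounded equals the total shortfall $\sum_{i\to j}(1/K-\tW_{ij})_+$. There are three kinds of pair.

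First, the $\ell$ pairs $k\to a$ have total shortfall $\ell/K$.

Second, consider the pairs $a\to k$. If $L_k>0$, then \eqref{eq:B} gives
\[
\frac1{B_{jk}}\le\frac1{G_k}+\frac{d^+_j}{G_k(G_k-d_j^+)}\le\frac1{G_k}+\frac{d^+_j}{G_kL_k},
\qquad\text{so}\qquad
\sum_j\frac{d^-_j}{B_{jk}}\le\frac{L_k+e}{G_k}.
\]
Hence $r\tW_{ak}\ge(r-2-e)_+/G_k\ge(r-2-e)/K$. The final bound also holds when $L_k=0$, because $r\le K$. These $r$ pairs therefore have total shortfall at most $(e+2)/K$.

Third, consider a pair $i\to j$ within $R$, so that $r\geq2$. Since $B_{jk}\le r+e+L=K+e-\ell$,
\[
\tW_{ij}\ge\frac{1-2/r}{K+e-\ell}\ge\frac1K\Big(1-\frac2r-\frac{e-\ell}K\Big).
\]
As $L\le er$ and $L\le K$, these $L$ pairs have total shortfall at most $(3e-\ell)/K$.

The three bounds add up to $(4e+2)/K=(4m-2)/K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Given $\mathcal G$, the outcomes $O_1$ and $O_2$ are independent, with laws $P(\cdot|Z_1)$ and $P(\cdot|Z_2)$. By \eqref{eq:H}, these laws give no mass to any point $(t,1)$. For any weighting and any pairwise rule we thus have
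\begin{multline}\label{eq:basic}
E[W_{12}\sigma_{12}(T_1)\mid\mathcal G]\\
=\int_0^\infty y(t|Z_1)\alpha(t|Z_1)\sigma_{12}(t)\int_{\cO_t}W\big((t,1),o,O_3,\dots,O_n\big)P(do|Z_2)\,dt .
\end{multline}
The integrals converge absolutely, because $W$ is bounded and $\int y\alpha\,dt\le1$.

If $W$ is impartial, the inner integral is $y(t|Z_2)V(t,O_3,\dots,O_n)$. Adding the same formula with 1 and 2 exchanged, and using $\sigma_{21}=-\sigma_{12}$, proves (ii).

For general $W$ and $\sigma=s^q$, the inner integral has conditional mean $y(t|Z_2)w(t|Z_2)$ given $(Z_1,Z_2)$. Add the exchanged formula, use $y(t|Z_1)y(t|Z_2)=P(\tau_{12}\ge t\mid Z_1,Z_2)$, and sum over unordered pairs to obtain (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Let $W$ be impartial. If $O_1=O_2=(t,1)$, then $W_{12}=W_{21}$ and the two terms of $W_{12}\sigma_{12}(T_1)+W_{21}\sigma_{21}(T_2)$ cancel. Given $\mathcal G$, the event $\{O_1=(t,1),\,O_2\in\cO_t\}$ has probability
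\[
y(t|Z_1)y(t|Z_2)\,\alpha(t|Z_1)\{1-\alpha(t|Z_2)\}.
\]
Subtracting the probability of the exchanged event leaves $y(t|Z_1)y(t|Z_2)\{\alpha(t|Z_1)-\alpha(t|Z_2)\}$. So Lemma \ref{lem:mean}(ii) holds with a sum in place of the integral. The proof of Theorem \ref{thm:main} now applies, except for the positivity of $v_n$.

Suppose that $P\{O_1=(t,1)\}>0$. With positive probability $O_3=\dots=O_n=(t,1)$. Take these outcomes, with $O_1=(t,1)$ and $O_2=(t,0)$. If $n\le3$, the choice $a=1$ gives the pair $(1,2)$ weight $1/r$. If $n\ge4$, the choice $a=3$ gives it weight $r^{-1}\sum_{k\ge4}1/B_{2k}>0$. Hence $v_n(t)>0$.

If instead $P\{O_1=(t,1)\}=0$, then $\alpha(t|Z_1)=\alpha(t|Z_2)=0$ almost surely on $\{\tau_{12}\ge t\}$. Such $t$ contribute to neither \eqref{eq:conc} nor \eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harrell}]
(a) We have $w_n>0$. With $h=\alpha/w_n$, the expression in braces in Lemma \ref{lem:mean}(i) equals $w_n(t|Z_1)w_n(t|Z_2)\{h(t|Z_1)-h(t|Z_2)\}$. The integrand is therefore maximised pointwise by $q=h$, and it is strictly smaller exactly when the indicator in \eqref{eq:conc} equals one.

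(b) Fix $O_1=(t,1)$ and $O_3,\dots,O_n$. Let $u\le n-2$ be the number of $k\ge3$ with $T_k\ge t$. For every $O_2\in\cO_t$ we have $K\ge u+1$. Varying $O_2$ over $\cO_t$ affects only the pairs formed by individual 2 with these $u$ individuals. Apart from tied events, which have probability zero, each such pair contributes 0 or 1 to $K$. Any two resulting values of $K$ thus have ratio at most $(2u+1)/(u+1)\le\kappa_n$. Taking expectations gives $w_n(t|z)\le\kappa_nw_n(t|z')$, which proves the first claim.

For the converse, let $\theta,\lambda\to0$ in \eqref{eq:model}. Then individuals $3,\dots,n$ are all censored at time 2 with probability tending to one. Given $T_2\ge t$ and $Z_2=0$, so is individual 2, uniformly in $t\le1$, and then $K=n-1$. Given $Z_2=1$, individual 2 fails before time 2, and then $K=2n-3$. So $w_n(t|0)/w_n(t|1)\to\kappa_n>\kappa$ uniformly on $[0,1]$. For small $\theta$ and $\lambda$, the score $\alpha/w_n$ therefore ranks group 1 above group 0 throughout $[0,1]$, and (a) applies.

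(c) The U-statistic $\hat\pi=K/\{n(n-1)\}$ has a kernel with values in $[0,1]$ and mean $\pi_{comp}$. Its variance is at most $2/n$ times that of the kernel \citep[Section 5.2.1]{Serfling}, and hence at most $2\pi_{comp}/n$. By Chebyshev's inequality, $P(\hat\pi\le\pi_{comp}/2)\le8/(n\pi_{comp})$. Outside this event $K\ge n^2\pi_{comp}/4$. So \eqref{eq:close} gives, for every $q$,
\[
E|\tc_q-c^n_q|\le\frac8{n\pi_{comp}}+\frac{12}{n\sqrt{\pi_{comp}}}\le\frac{20}{n\pi_{comp}} .
\]
Since $E\tc_q\le E\tc_\alpha$, the upper bound follows.

For the lower bound take $\theta=1/2$, $\lambda=\log(3/2)$ and $q(t|z)=z$. For $\kappa>1$, the scores $q$ and $\alpha$ order the groups oppositely on $[0,1]$ and alike on $(1,2)$. Hence $c^n_q-c^n_\alpha$ equals
\[
\Gamma=\frac1K\sum_{i\to j,\ T_i\le1}(Z_i-Z_j),
\]
read as zero if there is no event in $[0,1]$. The statistic $\Gamma$ is bounded, and the law of the data is continuous in $\kappa$ in total variation. It therefore suffices to show that $\pi_{comp}=4/9$ and $E\Gamma\ge1/(27n)$ at $\kappa=1$.

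Let $M$ be the number of events in $[0,1]$, let $N_z$ be the number of members of group $z$ who survive past time 1, and let $N=N_0+N_1$. Then $(M,N_0,N_1)$ is multinomial with equal probabilities $1/3$. The censored individuals are exactly those counted by $N_0$. So $K=\phi(N_0)$ with $\phi(x)=\binom n2-\binom x2$, and $\pi_{comp}=\frac12(1-\frac19)=\frac49$.

Given the outcomes, the covariates of the $N$ survivors are determined, and those of the other $M$ individuals are independent fair coins. Hence, with all terms read as zero when $M=0$,
\[
E\Gamma=E\,\frac{M(N_0-N_1)}{2\phi(N_0)}
=\frac14E\Big[M(N_0-N_1)\Big\{\frac1{\phi(N_0)}-\frac1{\phi(N_1)}\Big\}\Big]
=\frac18E\,\frac{M(N_0-N_1)^2(N-1)}{\phi(N_0)\phi(N_1)} .
\]
The second equality uses the symmetry between $N_0$ and $N_1$. The last numerator is non-negative, $\phi\le\binom n2$ and $E[(N_0-N_1)^2\mid N]=N$. Also $E[MN(N-1)]=\frac4{27}n(n-1)(n-2)$. Therefore
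\[
E\Gamma\ge\frac{2(n-2)}{27n(n-1)}\ge\frac1{27n}.
\]

(d) Almost surely $K=\sum_{i<j}\I(X_i\wedge X_j\le U_i\wedge U_j)$, which is non-increasing in $X_2$. Given $T_2\ge t$ and $Z_2=z$, the variables $X_2$ and $U_2$ are independent, the law of $U_2$ does not involve $z$, and $X_2$ has hazard $\alpha(\cdot|z)$ from $t$ onwards. If $\alpha(\cdot|z)\ge\alpha(\cdot|z')$ from $t$ onwards, we can couple the two lifetimes so that the one for $z$ is no larger, keeping everything else the same. This gives $w_n(t|z)\le w_n(t|z')$, with equality if the hazards coincide. So $\alpha/w_n$ orders the individuals at risk exactly as $\alpha$ does, and (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Sufficiency follows from Lemma \ref{lem:mean}(ii) and its discrete version. In the continuous case the outcomes have densities, so null sets do not affect the expectations.

For necessity in the continuous case, fix $0<b<\cT$. Let $S=[0,\cT]\times\{0,1\}$, with the product of Lebesgue and counting measure. Let $f$ be a probability density on $S$ that is bounded above and bounded away from zero. Let $g$ be bounded and supported on $(b,\cT]\times\{0,1\}$, with $\int g=0$. For small $\eta>0$, the function $f-\eta g$ is a density of the same kind as $f$.

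Let $P(Z_1=1)=\theta\in(0,1)$, and give the outcome density $f_0=f$ in group 0 and $f_1=f-\eta g$ in group 1. As in \citet{Tsiatis}, this law arises from conditionally independent $X_1$ and $U_1$ with hazards $f_z(t,1)/y(t|z)$ and $f_z(t,0)/y(t|z)$. Both cumulative hazards diverge at $\cT$, so $X_1$ and $U_1$ are bounded and absolutely continuous. The two groups have the same event hazard on $[0,b]$.

For a Borel set $A\subset[0,b]$, let $q_\pm(t|z)=\pm z$ for $t\in A$ and $q_\pm=\alpha$ otherwise. Write $\mathbf o=(o_3,\dots,o_n)$ and $H(t,\mathbf o)=\int_S W((t,1),o,\mathbf o)g(o)\,do$. Then
\begin{align*}
Ec^W_{q_\pm}-Ec^W_\alpha&=\pm\binom n2E\big[W_{12}\,\I(T_1\in A)(Z_1-Z_2)\big]\\
&=\pm\binom n2\theta(1-\theta)\eta\int_Af(t,1)\int H(t,\mathbf o)\prod_{k=3}^n(f-\theta\eta g)(o_k)\,d\mathbf o\,dt .
\end{align*}
Both differences are non-positive, so the last integral is zero. Let $\theta\to0$. Since $A$ is arbitrary and $f>0$, we obtain $\int H(t,\mathbf o)\prod_kf(o_k)\,d\mathbf o=0$ for almost every $t\le b$.

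For each $A$, the symmetric function $H_A(\mathbf o)=\int_AH(t,\mathbf o)\,dt$ therefore satisfies
\[
\int H_A(\mathbf o)\prod_{k=3}^nf(o_k)\,d\mathbf o=0
\]
for every admissible $f$. By scaling and bounded convergence, this extends to every bounded $f\ge0$. Take $f=\sum_{k=3}^nx_k\I_{S_k}$ with $x_k\geq0$ and Borel sets $S_k\subset S$. The left side is then a polynomial in the $x_k$ that vanishes identically. Its coefficient of $x_3\cdots x_n$ is $(n-2)!\int_{S_3\times\dots\times S_n}H_A$. So $H$ integrates to zero over all measurable rectangles, and $H=0$ almost everywhere on $[0,b]\times S^{n-2}$.

Now let $b$ and $\cT$ range over the rationals. Let $g$ range over the differences of two uniform densities on sets $J\times\{d\}$, where $J\subset(b,\cT]$ is an interval with rational endpoints. This is a countable family. So, for almost every $(t,\mathbf o)$, the function $o\mapsto W((t,1),o,\mathbf o)$ has the same average over all such sets lying strictly to the right of $t$. By Lebesgue's differentiation theorem it is almost everywhere constant on $\cO_t$, as required.

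In the discrete case take $S=\{1,\dots,\cT\}\times\{0,1\}$ with counting measure and $A=\{b\}$. Let $g$ be the difference of the indicators of two points of $S\cap\cO_b$. The censoring hazard is now $f_z(t,0)/\{y(t|z)-f_z(t,1)\}$, which equals one at $\cT$. The groups have the same event hazard at $b$. The same argument gives $H(b,\mathbf o)=0$ for every $\mathbf o$, which is \eqref{eq:imp}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Choose $a$ and $k\in R$ as in Section \ref{sec:cont}. Give weight $\underline W^k_{ij}$ to each comparable pair that does not contain $k$. These weights sum to at most one, because $\underline W^k_{ij}\le W_{ij}$. Give the remainder to $(a,k)$, and give zero to the other pairs containing $k$. Let $W^*$ be the average over $k$ and $a$. It is normalised.

As in Lemma \ref{lem:comb}, varying the outcome of the survivor $j$ of a pair $(i,j)$ changes neither the choices of $a$ nor $R$. It does not change $\underline W^k_{ij}$ for $k\ne i,j$, and it does not change the remainder for $k=j$. So $W^*$ is impartial, and it is proper by Lemma \ref{lem:mean}(ii) and its discrete version. Each pair avoids at least $r-2$ of the $r$ choices of $k$, so $W^*_{ij}\ge(1-\delta-2/r)W_{ij}$. Summing the shortfalls gives the distance bound.

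For Uno's weights, let $N$ be the number of individuals with $T_i=\cT$. Almost surely $N/n$ and $K/n^2$ have positive limits, and $r\ge N-1$. Order the individuals by time, placing events before tied censorings and breaking other ties by label. For $t\le\cT$ we have $\hat G(t-)=\prod(1-1/\rho_l)$, where the product is over the individuals censored before $t$ and $\rho_l$ is the rank counted from the end. These ranks are distinct and exceed $N$, so $\hat G(t-)\ge N/n$.

Altering two outcomes moves every other rank by at most two, removes at most two factors and adds at most two. It therefore changes $\log\hat G(t-)$ by $O(1/N+\sum_{\rho>N}\rho^{-2})=O(1/n)$, uniformly in $t$. The normalising sum $\sum_{i\to j}\hat G(T_i-)^{-2}$ is at least $K$. At most $4n$ of its terms involve the altered individuals, and each is $O(1)$. Hence the numerator and the denominator of $W_{ij}$ both change by a factor $1+O(1/n)$, and $\delta=O(1/n)$.
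\end{proof}

\subsection{Computing the Weights}
\label{app:comp}

Let $L$ and $e$ be as in the proof of Lemma \ref{lem:comb}, and let $d_j$ be the number of comparable pairs within $R$ that contain $j$. Then
\[
B_{jk}=r-2+(e-D_j-D_k)+\big\{L-d_j-d_k+\I(j\to k)+\I(k\to j)\big\}.
\]
For $r\ge3$, with $p_j=\#\{i\in R:i\to j\}$,
\[
r\tW_{ij}=\sum_{k\in R\setminus\{j\}}\frac1{B_{jk}}-\frac1{B_{ji}},\qquad
r\tW_{ak}=1-\sum_{j\in R\setminus\{k\}}\frac{p_j-\I(k\to j)}{B_{jk}} .
\]
All weights are thus available in $O(n^2)$ operations, and they can be reused for every risk score. Tied earliest events have identical outcomes, so averaging over $a$ amounts to symmetrising one weight matrix over their labels.

For uncensored, untied data with $n\ge4$, we have $r=n-1$ and $B_{jk}=(r-2)(r+1)/2$. Both lines of \eqref{eq:weights} then equal $2/\{r(r+1)\}=1/K$, so $\tc_q=c^n_q$. For $n=2$ the two indices agree by definition.

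\end{document}
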